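# On the Step Size of Noor's Implicit Method for Mixed Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Xu, and Yin (2010) showed that an implicit algorithm of Noor (2001), with step size $\rho>0$ and relaxation parameter $\gamma\in(0,2)$, can stop at a point that is not a solution. For an $L$-Lipschitzian operator this is impossible when $\rho L<1$, and we ask whether the algorithm then converges. We consider solvable mixed monotone variational inequalities with such an operator in a Hilbert space. For $0<\gamma\le1$ we prove weak convergence whenever $\rho L<\sqrt{1-\gamma/4}$, and we show that this constant cannot be increased. For $1<\gamma<2$ we prove weak convergence when $\rho L\le(2-\gamma)/4$. No positive bound on $\rho L$ is sufficient for all $\gamma\in(0,2)$.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $T:H\to H$ is monotone and $L$-Lipschitzian, and $\varphi:H\to\mathbb R\cup\{+\infty\}$ is proper, convex, and lower semicontinuous. A point $u^*$ solves the associated *mixed monotone variational inequality* (MMVI) if

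$$\langle Tu^*,v-u^*\rangle+\varphi(v)-\varphi(u^*)\ge0,\quad v\in H.\tag{1.1}$$

Fix $\rho>0$, write $J=(I+\rho\,\partial\varphi)^{-1}$, and define two residuals,

$$e(u)=u-J[u-\rho Tu],\qquad R(u)=u-J\big[u-\rho TJ[u-\rho Tu]\big].\tag{1.2}$$

The zeros of $e$ are the solutions of (1.1). Noor's algorithm [1, Algorithm 3.3], in the form recorded in [2], is

$$u^{k+1}+\rho Tu^{k+1}=u^k+\rho Tu^k-\gamma R(u^k),\quad k\ge0,\tag{1.3}$$

where $\gamma\in(0,2)$. It is well defined because $I+\rho T$ is bijective.

Noor asserted that (1.3) converges to a solution in finite dimensions. Lu, Xu, and Yin [2] refuted this and traced the error to the fact that $R$ may have more zeros than $e$. Their example has $\rho L>1$. On the other hand, the nonexpansiveness of $J$ gives

$$\|R(u)-e(u)\|\le\rho L\|e(u)\|,\tag{1.4}$$

so the two residuals have the same zeros when $\rho L<1$. It is therefore natural to ask whether Noor's assertion becomes true in this range and, if not, in which range it does.

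Let $\ell(\gamma)$ be the supremum of the numbers $c\ge 0$ with the following property: for every solvable problem (1.1) with $\rho L\le c$, in every Hilbert space, every sequence generated by (1.3) converges weakly to a solution.

**Theorem 1.1.** *The function $\ell$ has the following properties.*

(a) *If $0<\gamma\le1$, then $\ell(\gamma)=\sqrt{1-\gamma/4}$. In particular, $\ell(1)=\sqrt3/2$.*

(b) *If $1<\gamma<2$, then $(2-\gamma)/4\le\ell(\gamma)\le\sqrt{1-\gamma/4}$.*

(c) *$\ell(\gamma)\to0$ as $\gamma\to2$.*

Thus a small step size repairs the algorithm for each fixed $\gamma$, but the condition $\rho L<1$ is sufficient for no $\gamma$. We do not determine $\ell$ exactly on $(1,2)$, nor do we decide the boundary case $\rho L=\ell(\gamma)$.

Algorithm (1.3) combines two classical methods. With $e$ in place of $R$, it is the exact, constant-parameter form of the method of Wang, Yang, and He [3], that is, relaxed Douglas–Rachford splitting. Weak convergence results for Douglas–Rachford splitting, which need no upper bound on $\rho$, are given in [4–6]. The iteration $u^{k+1}=u^k-R(u^k)$ is Korpelevich's extragradient method [7], which converges for $\rho L<1$. By Theorem 1.1, the combination has a smaller range of convergence than either method. We know of no earlier valid convergence theorem for (1.3). Sharp parameter ranges have recently been found for other schemes, including the golden ratio algorithm [8] and the reflected gradient method with affine operators [9], but those results do not cover (1.3).

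The proof of (a) compares iterates that are arbitrarily far apart, using multipliers of the kind introduced by Zames and Falb [10]. Such multipliers were applied to optimization algorithms in [11]; see [12, 13] for related analyses of variational inequalities. Our contribution is a choice of multipliers that attains the exact threshold.

## 2. An Energy Estimate

In Sections 2 and 3 we assume that $\rho L<1$ and fix a solution $u^*$. Replace $T$, $\varphi$, and $L$ by

$$\rho\big[T(u^*+\cdot)-Tu^*\big],\qquad \rho\big[\varphi(u^*+\cdot)-\varphi(u^*)+\langle Tu^*,\cdot\rangle\big],\qquad \rho L .$$

This only translates the iterates, so we may assume that

$$\rho=1,\qquad L<1,\qquad u^*=0,\qquad T0=0,\qquad \varphi\ge\varphi(0)=0.\tag{2.1}$$

To a point $u$ we attach the vectors

$$t=Tu,\qquad y=J(u-t),\qquad s=Ty,\qquad w=J(u-s),\tag{2.2}$$

$$e=u-y,\qquad r=u-w,\qquad m=w-y,\qquad a=e-t,\qquad b=r-s.\tag{2.3}$$

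Then $e=e(u)$, $r=R(u)$, $a\in\partial\varphi(y)$, $b\in\partial\varphi(w)$, and $\|m\|\le\|t-s\|\le L\|e\|$. Each of these vectors has norm at most an absolute constant times $\|u\|$. A superscript $k$ refers to the point $u^k$.

Define

$$V(u)=\tfrac12\|u\|^2+\min_{x\in H}\Big\{\varphi(x)+\langle Tu,x\rangle+\tfrac12\|x-u\|^2\Big\}.\tag{2.4}$$

The minimum is attained at $x=y$. It is of the type used in Fukushima's regularized gap function [14].

**Proposition 2.1.** *Assume (2.1), and let $\{u^k\}$ satisfy (1.3) with $0<\gamma<2$.*

(a) *$\frac12(1-L^2)\|u\|^2\le V(u)\le\|u\|^2$ for all $u\in H$.*

(b) *$V(u^{k+1})\le V(u^k)+25\|e^k\|^2$.*

(c) *If $\gamma\ge1$ and $L\le(2-\gamma)/4$, then $V(u^{k+1})\le V(u^k)-\frac{2-\gamma}{25}\|e^k\|^2$.*

*Proof.* Taking $x=0$ in (2.4) gives the upper bound in (a). Since $\varphi\ge0$, the minimum is at least $\langle t,u\rangle-\frac12\|t\|^2\ge-\frac12L^2\|u\|^2$, which gives the lower bound.

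Next omit the superscript $k$, and put $p=(u-u^{k+1})/\gamma$ and $q=(t-t^{k+1})/\gamma$. Then $p+q=r$ and $\langle p,q\rangle\ge0$, so $\|p\|\le\|r\|\le(1+L)\|p\|$. Using $x=y$ in the definition of $V(u^{k+1})$, we get

$$V(u^{k+1})-V(u)\le-\gamma\big[\langle y,r\rangle+2\langle e,p\rangle-\gamma\|p\|^2\big].$$

We have $\langle y,s\rangle\ge0$ and $\langle w,b\rangle\ge\varphi(w)\ge\varphi(y)+\langle a,m\rangle\ge\langle a,m\rangle$. Hence

$$\langle y,r\rangle\ge\langle w,b\rangle-\langle m,b\rangle\ge\langle m,a-b\rangle=\|m\|^2-\langle m,t-s\rangle\ge-\tfrac14L^2\|e\|^2,$$

and therefore

$$V(u^{k+1})-V(u)\le-\gamma\big[2\langle e,p\rangle-\gamma\|p\|^2-\tfrac14L^2\|e\|^2\big].\tag{2.5}$$

Part (b) follows from $\|p\|\le2\|e\|$.

In case (c) we have $L\le\frac14$, so $\|e\|\le\frac{1+L}{1-L}\|p\|\le\frac53\|p\|$. Since $e=p+q+m$, we also have $\langle e,p\rangle\ge\|p\|^2-L\|e\|\|p\|$. The bracket in (2.5) is thus at least

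$$\big(2-\gamma-\tfrac{10}3L-\tfrac{25}{36}L^2\big)\|p\|^2\ge\tfrac{2-\gamma}9\|p\|^2\ge\tfrac{2-\gamma}{25}\|e\|^2.\qquad\square$$

The next proof follows Svaiter's idea [4] of taking weak limits of the pairs $(u^k,Tu^k)$.

**Proposition 2.2.** *Assume (2.1), and let $\{u^k\}$ satisfy (1.3). If $\sum_k\|e^k\|^2<\infty$, then $\{u^k\}$ converges weakly to a solution.*

*Proof.* By Proposition 2.1(a) and (b), $\{u^k\}$ is bounded and $V(u^k)$ converges. The normalization can be made at any solution $z$, so

$$\tfrac12\|u^k-z\|^2+\varphi(y^k)-\varphi(z)+\langle t^k,y^k-z\rangle+\tfrac12\|e^k\|^2$$

converges for every such $z$. Subtracting two of these expressions shows that

$$\lim_{k\to\infty}\langle u^k+t^k,z-z'\rangle\ \text{ exists for all solutions } z,z'.\tag{2.6}$$

Suppose that $(u^k,t^k)\to(\bar u,\bar t)$ weakly along a subsequence. Along it, $y^k\to\bar u$ weakly, and for each $v\in H$,

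$$\varphi(v)-\varphi(y^k)\ge\langle a^k,v-y^k\rangle=\langle t^k,u^k-v\rangle+o(1).\tag{2.7}$$

By weak lower semicontinuity, the choice $v=0$ gives $\varphi(\bar u)<\infty$, and then $v=\bar u$ gives $\limsup\langle t^k,u^k-\bar u\rangle\le0$. Monotonicity gives $\langle t^k,u^k-\bar u\rangle\ge\langle T\bar u,u^k-\bar u\rangle\to0$. Thus $\langle t^k,u^k\rangle\to\langle\bar t,\bar u\rangle$.

It follows that $\langle\bar t-Tv,\bar u-v\rangle\ge0$ for all $v$. Letting $v\to\bar u$ along lines, we obtain $\bar t=T\bar u$. Passing to the limit in (2.7) now shows that $\bar u$ is a solution.

If $\tilde u$ is another weak cluster point, (2.6) yields $\langle\bar u-\tilde u+T\bar u-T\tilde u,\bar u-\tilde u\rangle=0$. Hence $\tilde u=\bar u$. $\square$

Propositions 2.1(c) and 2.2 give the lower bound in Theorem 1.1(b).

**Corollary 2.3.** *If (1.1) is solvable, $1\le\gamma<2$, and $\rho L\le(2-\gamma)/4$, then every sequence generated by (1.3) converges weakly to a solution.*

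## 3. The Sharp Step Size

In this section $0<\gamma\le1$. We construct a quadratic form on sequences which is bounded below by the residuals (Lemma 3.1) and which the recursion (1.3) makes nonpositive (Lemma 3.2). Put

$$\varepsilon=\gamma/4\in(0,\tfrac14],\qquad\lambda=1-\varepsilon,\qquad\kappa=1+\varepsilon,\qquad\delta=1-4\varepsilon,\qquad\tau=3\lambda .$$

We work in $\ell^2=\ell^2(\mathbb Z;H)$, with its usual inner product and the shift $(Sx)^k=x^{k+1}$. An *average* is an operator $W=\sum_{j\in\mathbb Z}\alpha_jS^j$ with $\alpha_j\ge0$ and $\sum_j\alpha_j=1$. Define the commuting operators

$$D=\frac{S-I}\gamma,\quad F=(I+D)^{-1},\quad F_\tau=(I+\tau D)^{-1},\quad E=I-F=DF,\quad\Omega=D^*D,\quad M=E^*E.$$

The operator $F=\gamma\sum_{j\ge1}(1-\gamma)^{j-1}S^{-j}$ is an average. So is $F_\tau$, which has the same expansion with $\gamma/\tau$ in place of $\gamma$.

Since $S$ is unitary, $D+D^*=-4\varepsilon\Omega$. Consequently $\langle x,Dx\rangle=-2\varepsilon\|Dx\|^2$ and $F^*F=(I+\delta\Omega)^{-1}=I-\delta M$. From these we obtain

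$$\begin{gathered}E+E^*=(2-4\varepsilon)M,\qquad\Omega-M=\delta\Omega M,\\ E+D^*=\delta M(I+D^*),\qquad D-E=-M(I-\delta D).\end{gathered}\tag{3.1}$$

Our multipliers are

$$\begin{aligned}
G&=I+\varepsilon D-\tfrac12\kappa\delta M=\tfrac{1-2\varepsilon}4I+\tfrac14S+\tfrac\kappa2F^*F,\\
K&=\kappa E+\tfrac\varepsilon2MF_\tau,\\
N&=(2-2\varepsilon+2\varepsilon^2)\Omega+\big(\kappa\delta+\tfrac\varepsilon2\big)M .
\end{aligned}\tag{3.2}$$

For $u,t,y,s,w\in\ell^2$, define $e,r,m,a,b$ by (2.3), and set $Q(u,t,y,s,w)=Q_1+Q_2+Q_3+Q_4$, where

$$\begin{aligned}
Q_1&=\lambda\langle y,s\rangle+\langle u,Nt\rangle+\langle y,Ka\rangle,\\
Q_2&=2\langle w,b\rangle+2\langle y-Fw,a\rangle-\kappa\langle y,b\rangle,\\
Q_3&=(2\varepsilon+\varepsilon^2)\big(\lambda\|Eu\|^2-\|Et\|^2\big),\\
Q_4&=\lambda\big(\|u\|^2-2\langle Gu,y\rangle+\|y\|^2\big)-\big(\|t\|^2-2\langle Gt,s\rangle+\|s\|^2\big).
\end{aligned}$$

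**Lemma 3.1.** *Assume (2.1) and $L^2\le\lambda$. Let $u\in\ell^2$ be arbitrary, and define $t,y,s,w$ term by term by (2.2). Then*

$$Q\ge\tfrac18(\lambda-L^2)\|e\|^2+\lambda\sum_k\varphi(y^k).$$

*Proof.* Let $\mathcal C$ be the convex cone of operators $c(I-W)$, where $c\ge0$ and $W$ is an average. It contains $-D$, $E$, $E_\tau:=I-F_\tau$, and their adjoints. Hence it contains $\Omega$, $M$, and $N$.

The identities $(\tau-1)EF_\tau=E_\tau-E$ and $(\tau+\delta)E^*E_\tau=E_\tau+\tau E^*$, together with $(1+\delta)M=E+E^*$, give

$$(\tau-1)MF_\tau=\frac{E_\tau}{\tau+\delta}+\Big(\frac\tau{\tau+\delta}-\frac1{1+\delta}\Big)E^*-\frac E{1+\delta}.$$

Since $\tau\ge9/4$, the coefficient of $E^*$ is nonnegative, and in $K$ the negative multiple of $E$ is absorbed by $\kappa E$. So $K\in\mathcal C$ as well.

If $P=c(I-W)\in\mathcal C$ is self-adjoint, then

$$\langle x,Px'\rangle=\frac c2\sum_j\alpha_j\langle S^jx-x,S^jx'-x'\rangle.$$

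Monotonicity of $T$ therefore gives $\langle u,Nt\rangle\ge0$, and the Lipschitz condition gives $Q_3\ge0$. Also $\langle y,s\rangle\ge0$.

Write $\Phi(x)=\sum_k\varphi(x^k)$ and $\Phi^*(x)=\sum_k\varphi^*(x^k)$, where $\varphi^*$ is the conjugate of $\varphi$. All terms are nonnegative by (2.1). The Fenchel–Young inequality gives $\langle Wx,x'\rangle\le\Phi(x)+\Phi^*(x')$ for every average $W$, while

$$\langle y,a\rangle=\Phi(y)+\Phi^*(a),\qquad\langle w,b\rangle=\Phi(w)+\Phi^*(b).$$

Hence $\langle y,Ka\rangle\ge0$, so that $Q_1\ge0$. Likewise,

$$Q_2\ge(2-\kappa)\big(\Phi(y)+\Phi^*(b)\big)\ge\lambda\Phi(y).$$

Finally, (3.2) shows that $G=\sum_jg_jS^j$ is an average with $g_0\ge\frac18$. Thus

$$Q_4=\sum_jg_j\big(\lambda\|S^ju-y\|^2-\|S^jt-s\|^2\big)\ge\tfrac18(\lambda-L^2)\|e\|^2.\qquad\square$$

The recursion (1.3) reads $w=u+D(u+t)$. The next lemma uses nothing else.

**Lemma 3.2.** *If $u,t,y,s\in\ell^2$ and $w=u+D(u+t)$, then $Q(u,t,y,s,w)\le0$.*

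*Proof.* Write $\hat x=Ex$ and $X=\langle\hat u,\hat t\rangle+\langle\hat y,F_\tau\hat a\rangle$.

*Step 1: expansion.* After substituting $b=r-s$, the terms of $Q$ that contain $s$ are $2\langle s,Gt-m\rangle-\|s\|^2$. Their sum is at most $\|Gt-m\|^2$. Since $\|m\|^2+2\langle m,r\rangle=\|e\|^2-\|r\|^2$, we get

$$\begin{aligned}Q-\tfrac\varepsilon2X\le{}&(1+\lambda)\|e\|^2-\|r\|^2+\lambda\langle y,r\rangle-2\langle m,Gt\rangle+\|Gt\|^2-\|t\|^2\\&+2\lambda\langle(I-G)u,y\rangle+2\langle y-Fw,a\rangle+\kappa\langle y,Ea\rangle+Q_3+\big\langle u,(N-\tfrac\varepsilon2M)t\big\rangle .\end{aligned}$$

Now substitute

$$y=u-e,\quad a=e-t,\quad r=-D(u+t),\quad m=e+D(u+t),\quad Fw=u+Et.$$

The right side becomes the sum of six terms $\langle x,P_{xx'}x'\rangle$, whose coefficients simplify by (3.1):

$$\begin{aligned}
P_{ee}&=-\varepsilon I-\kappa(1-2\varepsilon)M,\\
P_{eu}&=\lambda D+2\lambda(G-I)+\kappa E^*=-2\varepsilon^2D+\kappa\delta M(\varepsilon I+D),\\
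P_{et}&=\lambda(D-E)-2(G-I)=-2\varepsilon D+M\big((\kappa\delta-\lambda)I+\lambda\delta D\big),\\
P_{uu}&=(2\varepsilon\lambda-1)\Omega+\lambda(2I-G-G^*)+(2\varepsilon+\varepsilon^2)\lambda M\\
&=-\varepsilon^3\Omega-\lambda\delta(1-\varepsilon-3\varepsilon^2)\Omega M,\\
P_{ut}&=-2\Omega-\lambda D-2D^*G-\kappa E+N-\tfrac\varepsilon2M=-2\varepsilon^2\Omega,\\
P_{tt}&=-\Omega-D^*G-DG^*+G^*G-I+(2-6\varepsilon-\varepsilon^2)M\\
&=-\varepsilon\Omega-\delta(\lambda+3\varepsilon^2-2\varepsilon^3)\Omega M+\tfrac14\kappa^2\delta^2M^2 .
\end{aligned}$$

Because $0\le M\le\Omega$ and $\kappa^2\delta\le\lambda$, we have $P_{tt}\le-\varepsilon\Omega-\frac34\lambda\delta\Omega M$. The terms without $M$ add up to $-\varepsilon\|\xi\|^2$, where $\xi=e+\varepsilon Du+Dt$. Therefore

$$-Q\ge\varepsilon\|\xi\|^2+\kappa(1-2\varepsilon)\|\hat e\|^2-\kappa\delta\langle\hat e,\varepsilon\hat u+\hat t\rangle+\lambda\langle\hat e,\hat t\rangle-\tfrac\varepsilon2X+\lambda\delta Y,\tag{3.3}$$

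where

$$Y=(1-\varepsilon-3\varepsilon^2)\|D\hat u\|^2-\tfrac\kappa\lambda\langle\hat e,D\hat u\rangle+\tfrac34\|D\hat t\|^2-\langle\hat e,D\hat t\rangle .$$

*Step 2: completion of a square.* Put

$$f=F\xi=Fe+\varepsilon\hat u+\hat t,\qquad v=D^*F_\tau^*\hat y .$$

Then $\|f\|\le\|\xi\|$. Since $\hat e=DFe$,

$$\langle\hat e,\varepsilon\hat u+\hat t\rangle=\langle\hat e,f\rangle+2\varepsilon\|\hat e\|^2.\tag{3.4}$$

From $F_\tau^*\hat y=\hat y-\tau v$ we obtain

$$X=\langle\hat e,\hat u+\hat t\rangle-\|\hat e\|^2-\tau\langle v,\hat a\rangle,\tag{3.5}$$

and also $\langle v,Fe\rangle=\langle\hat y-\tau v,\hat e\rangle$ and $\langle v,\hat y\rangle=(\tau-2\varepsilon)\|v\|^2$. As $\hat a=Fe+\kappa\hat e+\varepsilon\hat y-f$, it follows that

$$\langle v,\hat a\rangle=\langle\hat e,\hat u\rangle-\|\hat e\|^2-(\tau-\kappa)\langle v,\hat e\rangle+\varepsilon(\tau-2\varepsilon)\|v\|^2-\langle v,f\rangle.\tag{3.6}$$

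Insert (3.5) and (3.6) into (3.3). The terms in $\langle\hat e,\hat u\rangle$ and $\langle\hat e,\hat t\rangle$ combine to $(\frac32\varepsilon+4\varepsilon^2)\langle\hat e,\varepsilon\hat u+\hat t\rangle$, to which (3.4) applies. Completing the square in $f$ gives

$$-Q\ge\varepsilon\big\|f+(\tfrac34+2\varepsilon)\hat e-\tfrac34\lambda v\big\|^2+\lambda\big(A\|\hat e\|^2+B\langle\hat e,v\rangle+C\|v\|^2+\delta Y\big),\tag{3.7}$$

with

$$\lambda A=1-\tfrac{41}{16}\varepsilon-\tfrac12\varepsilon^2+4\varepsilon^3,\qquad B=9\varepsilon^2-\tfrac{15}8\varepsilon,\qquad C=\tfrac3{16}\varepsilon(27\varepsilon-40\varepsilon^2-3).$$

*Step 3: estimates.* For $0<\varepsilon\le\frac14$ we have

$$\lambda\big(A-\tfrac{1+\delta}2\big)=\varepsilon\big(\tfrac7{16}-\tfrac52\varepsilon+4\varepsilon^2\big)\ge0,\qquad-\tfrac{25}{256}\le B\le\tfrac3{32},$$

and, using $40\varepsilon^2\le10\varepsilon$,

$$C+\tfrac\delta{10}\ge\tfrac{51}{16}\varepsilon^2-\tfrac{77}{80}\varepsilon+\tfrac1{10}\ge\tfrac1{40}.$$

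In particular $|B|\le\frac1{10}$, and so

$$B\langle\hat e,v\rangle+C\|v\|^2\ge-\tfrac1{10}\|\hat e\|^2-\tfrac\delta{10}\|v\|^2.$$

To bound $v$, let $q=F_\tau v$. Then

$$\|q\|^2+2\|Dq\|^2\le\|q\|^2+\tau(\tau-\gamma)\|Dq\|^2=\|v\|^2=\langle q,D^*\hat u\rangle-\langle Dq,\hat e\rangle .$$

The Cauchy–Schwarz inequality gives $\|v\|^2\le\|D\hat u\|^2+\frac12\|\hat e\|^2$.

Put $\chi=\frac9{10}-\varepsilon-3\varepsilon^2>0$. Using these estimates in (3.7) and completing the squares in $D\hat u$ and $D\hat t$, we find

$$-\frac Q\lambda\ge\Big(\frac{1+\delta}2-\frac1{10}-\frac\delta{20}-\frac{\delta\kappa^2}{4\lambda^2\chi}-\frac\delta3\Big)\|\hat e\|^2.\tag{3.8}$$

Finally,

$$4\lambda^2\chi-3\delta\kappa^2=\tfrac15(3-26\varepsilon+103\varepsilon^2)+4\varepsilon^3(8-3\varepsilon)>0.$$

Thus $\delta\kappa^2/(4\lambda^2\chi)<\frac13$, and the coefficient in (3.8) is at least $\frac1{15}$. $\square$

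An orbit of (1.3) need not belong to $\ell^2$. We overcome this by perturbing $\varphi$.

**Theorem 3.3.** *Let $u^*$ solve (1.1), and assume that $0<\gamma\le1$ and $\rho L<\sqrt{1-\gamma/4}$. Then every sequence generated by (1.3) converges weakly to a solution, and*

$$\sum_{k\ge0}\|e(u^k)\|^2\le c\,\|u^0-u^*\|^2,\tag{3.9}$$

*where $c$ depends only on $\gamma$ and $\rho L$.*

*Proof.* Assume (2.1). By Proposition 2.2, it suffices to prove (3.9). The constants $c_1,c_2$ below depend only on $\gamma$ and $L$.

For an arbitrary $u\in\ell^2$, define $t,y,s,w$ by (2.2), and let $d=r+D(u+t)$ be the defect in the recursion. Lemma 3.2 gives $Q(u,t,y,s,w+d)\le0$. All operators occurring in $Q$ are convolutions with summable kernels, and the terms of $t,y,s,w,d$ are bounded by a constant times $\sup_k\|u^k\|$. Comparing the values of $Q$ at $w$ and $w+d$, and using Lemma 3.1, we therefore get

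$$\sum_k\|e^k\|^2+\sum_k\varphi(y^k)\le c_1\Big(\sum_k\|d^k\|\Big)\sup_k\|u^k\|.\tag{3.10}$$

Suppose first that an orbit $\{u^k\}_{k\ge0}$ is square summable, and extend it by zero to $k<0$. Its defect vanishes except at $k=-1$, where it equals $(u^0+t^0)/\gamma$. Let $\Sigma=\sum_k\|e^k\|^2$, which is finite. By (3.10) and Proposition 2.1(a) and (b),

$$\Sigma\le c_2\|u^0\|\sup_k\|u^k\|,\qquad\sup_k\|u^k\|^2\le\frac2{1-L^2}\big(\|u^0\|^2+25\Sigma\big).$$

These inequalities imply (3.9), with a constant independent of $\varphi$.

Now take a general orbit and fix $n$. Choose a closed ball centered at $0$ that contains $y^k$ and $w^k$ for $0\le k\le n$, and let $\iota$ be its indicator function. For $\eta\ge0$, run (1.3) from the same point $u^0$ with

$$\varphi_\eta=\varphi+\iota+\tfrac\eta2\|\cdot\|^2$$

in place of $\varphi$. Condition (2.1) still holds. For $\eta=0$, steps $0,\dots,n$ are unchanged. The corresponding resolvents satisfy $J_\eta x=J_0(x-\eta J_\eta x)$, so $\|J_\eta x-J_0x\|\le\eta\|x\|$. Hence $e^k_\eta\to e^k$ as $\eta\to0$, for $0\le k\le n$.

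Fix $\eta>0$ and put $z^k=u^k_\eta+Tu^k_\eta$. Since $\langle z^k,u^k_\eta\rangle\ge\|u^k_\eta\|^2\ge\frac14\|z^k\|^2$, we have

$$\|z^{k+1}\|\le\|z^k-\gamma u^k_\eta\|+\gamma\|w^k_\eta\|\le\sqrt{1-\gamma/4}\,\|z^k\|+\gamma\|w^k_\eta\|.$$

The points $w^k_\eta$ lie in the ball, so the perturbed orbit is bounded.

Apply (3.10), with $\varphi_\eta$, to this orbit replaced by zero outside $0\le k\le j$. The defect has at most two nonzero terms, bounded independently of $j$. Letting $j\to\infty$, we see that $\sum_k\|e^k_\eta\|^2$ and $\sum_k\|y^k_\eta\|^2$ are finite. The perturbed orbit is thus square summable, and the first case gives $\sum_{k\le n}\|e^k_\eta\|^2\le c\|u^0\|^2$. Let $\eta\to0$ and then $n\to\infty$. $\square$

## 4. Two Counterexamples

We take $\rho=1$ and regard $\mathbb C^2$ and $\mathbb C^3$ as real Hilbert spaces, with $\langle x,x'\rangle=\operatorname{Re}\sum_j\bar x_jx'_j$.

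**Example 4.1.** Let $0<\gamma<2$, $\beta>\sqrt{1-\gamma/4}$, and $\sigma>0$. On $H=\mathbb C^2$, let $\varphi$ be the indicator function of $\mathbb C\times\{0\}$, and put

$$T(x_1,x_2)=(i\sigma x_1+\beta x_2,\,-\beta x_1).$$

Then $\langle Tx,x\rangle=0$ and $\|T\|\le\beta+\sigma$, and $0$ is the only solution of (1.1). The residual is the linear map

$$R(u)=\big(i\sigma[(1-i\sigma)u_1-\beta u_2],\,u_2\big),$$

and (1.3) becomes $u^{k+1}=u^k-\gamma(I+T)^{-1}Ru^k$. The eigenvalues $\mu$ of $(I+T)^{-1}R$ are the roots of

$$(i\sigma+\sigma^2-\mu-i\sigma\mu)(1-\mu)+\beta^2\mu(i\sigma+\mu)=0.$$

At $\sigma=0$ the root $\mu=0$ is simple. By the implicit function theorem, it continues to a root

$$\mu=i\sigma+2(1-\beta^2)\sigma^2+O(\sigma^3).$$

For this root,

$$|1-\gamma\mu|^2=1+\gamma(\gamma-4+4\beta^2)\sigma^2+O(\sigma^3),\tag{4.1}$$

which exceeds $1$ for all small $\sigma>0$. If $u^0$ is a corresponding eigenvector, then $\|u^k\|\to\infty$.

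Since $\beta+\sigma$ can be arbitrarily close to $\sqrt{1-\gamma/4}$, we conclude that $\ell(\gamma)\le\sqrt{1-\gamma/4}$. Together with Corollary 2.3 and Theorem 3.3, this proves Theorem 1.1(a) and (b).

Part (c) follows from the next result. The device of fitting a convex function to a cycle on roots of unity was used for the heavy-ball method by Goujaud, Taylor, and Dieuleveut [15].

**Theorem 4.2.** *For every $L>0$ there is $\gamma_0<2$ with the following property. For each $\gamma\in(\gamma_0,2)$, there is a solvable problem (1.1) in $\mathbb R^6$, with $T$ linear and $\|T\|\le L$, on which (1.3) with $\rho=1$ has a nonconstant periodic orbit.*

*Proof.* Let $\beta=\min\{L/2,1/2\}$. For a large odd integer $n$, put

$$\nu=\pi/n,\qquad\omega=-e^{-i\nu},\qquad\sigma=\nu(1-\beta^2/4),\qquad\theta=\tan(\nu/2).$$

Both $\omega$ and $\omega^2$ are primitive $n$th roots of unity. On $\mathbb C^3$ define the commuting operators

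$$Tx=(i\sigma x_1+\beta x_2,\,-\beta x_1,\,i\theta x_3),\qquad U=\operatorname{diag}(\omega^2,\omega^2,\omega).$$

Then $\langle Tx,x\rangle=0$, and $\|T\|\le L$ for large $n$. Given $u,y\in\mathbb C^3$, set

$$w=u+\gamma^{-1}(U-I)(u+Tu),\qquad a=u-Tu-y,\qquad b=u-Ty-w.\tag{4.2}$$

*Step 1: a sufficient condition.* Suppose that $u\ne0$ and that, for some real $h$,

$$\begin{gathered}\langle b,U^jw-w\rangle<0,\quad\langle a,U^jy-y\rangle<0\qquad(0<j<n),\\ \langle b,U^jy-w\rangle<h<\langle a,y-U^jw\rangle\qquad(0\le j<n).\end{gathered}\tag{4.3}$$

Let $\iota$ be the indicator function of a closed ball centered at $0$ and containing $y$ and $w$. Define

$$\varphi(x)=\iota(x)+\max_{0\le j<n}\max\big\{\langle U^jb,x-U^jw\rangle,\ h+\langle U^ja,x-U^jy\rangle\big\}.$$

This function is convex and $U$-invariant. Problem (1.1) is solvable by Brouwer's theorem, applied to $J(I-T)$ on the ball.

By (4.3), $a\in\partial\varphi(y)$ and $b\in\partial\varphi(w)$. Hence $y=J(u-Tu)$ and $w=J(u-Ty)$, and (4.2) says that one step of (1.3) sends $u$ to $Uu$. By symmetry, $u^k=U^ku$ is an orbit, and it is periodic and nonconstant.

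The inequalities (4.3) are strict and finite in number, and they depend continuously on $\gamma$ when $n,u,y,h$ are fixed. It is therefore enough to satisfy them at $\gamma=2$.

*Step 2: the first two coordinates.* Let $\gamma=2$. For large $n$, choose $u_1,u_2$ so that $(w_1,w_2)=(1,0)$. Then choose $y_1$ so that $a_1=0$, and $y_2$ so that $b_1=\beta^2\nu/4$. Since $(\omega^2-1)/2=-i\nu+O(\nu^2)$, the following hold up to errors $O(\nu^2)$:

$$u_1=1+i\nu,\qquad u_2=-i\beta\nu,\qquad y_1=1+\tfrac54i\beta^2\nu,\qquad y_2=\tfrac14(i-1)\beta\nu .$$

We have $b_1-a_1=\beta^2\nu/4$ and $b_2-a_2=y_2-\beta(u_1-y_1)$. So the first two coordinates contribute

$$\tfrac1{16}\beta^2(2-5\beta^2)\nu^2+O(\nu^3)$$

to $\langle b-a,w-y\rangle$. Fix $n$ so large that this is positive.

*Step 3: the third coordinate.* Take $u_3=\Gamma>0$ and $y_3=\eta>0$. Since $(1-\omega)(1+i\theta)=2$,

$$w_3=0,\qquad a_3=\Gamma(1-i\theta)-\eta,\qquad b_3=\Gamma-i\theta\eta .$$

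This coordinate contributes $-\eta^2$ to $\langle b-a,w-y\rangle$, whatever the value of $\Gamma$. Fix $\eta$ so small that $\langle b-a,w-y\rangle>0$.

For $0<j<n$, as $\Gamma\to\infty$,

$$\begin{aligned}\langle a,U^jy-y\rangle&=\Gamma\eta\operatorname{Re}\big[(1+i\theta)(\omega^j-1)\big]+O(1),\\ \langle b,U^jy-y\rangle&=\Gamma\eta\operatorname{Re}(\omega^j-1)+O(1).\end{aligned}\tag{4.4}$$

The argument of $\omega^j-1$ lies in $[\frac\pi2+\nu,\frac{3\pi}2-\nu]$, and that of $1+i\theta$ is $\nu/2$. We can therefore fix $\Gamma$ so large that all the quantities in (4.4) are negative.

Since $w=(1,0,0)$, $b_1>0$, and $a_1=0$, we have $\langle b,U^jw-w\rangle<0$ for $0<j<n$, and $\langle a,U^jw\rangle=0$ for all $j$. Finally, $\langle b-a,w-y\rangle>0$ allows us to choose $h$ with

$$\langle b,y-w\rangle<h<\langle a,y-w\rangle.$$

All the inequalities in (4.3) now hold. $\square$
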